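# The quality of local minima in the minmax regret minimum spanning tree problem with interval data

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper concerns local search for the minmax regret minimum spanning tree problem with interval costs. Kasperski, Makuchowski and Zieliński showed that a local minimum for the 1-exchange neighborhood can be a factor of $2-\varepsilon$ away from the optimum. Here the worst case ratio is determined for all exchange neighborhoods. For graphs with $n\ge5$ nodes and arbitrary intervals, it is exactly $n-1$ for single exchanges. For exchanges of at most $k$ edges, $1\le k<n$, it equals $\gamma_k(n)+\lambda(n/k)$ up to absolute constant factors. Here $\gamma_k(n)$ is the largest ratio of size to rank of a multigraph with fewer than $n$ edges and girth greater than $k$, and $\lambda(x)\sim\ln x/\ln\ln x$ is the inverse of $y\mapsto y^y$. For fixed $k$ the ratio is $(1+o(1))\gamma_k(n)$. When all intervals are $[0,1]$, the bound $2-\varepsilon$ is extended from single exchanges to exchanges of up to $c_\varepsilon n$ edges, for some $c_\varepsilon>0$ and all large $n$.

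**Keywords** spanning tree · minmax regret · interval data · local search · girth

## 1 Preliminaries

Let $G=(V,E)$ be a connected undirected graph with $n$ nodes, and let $\mathcal T$ be the set of its spanning trees. These are the bases of the *graphic matroid* of $G$. The *rank* $r(X)$ of $X\subseteq E$ is the size of a largest forest in $X$, and the *nullity* of $X$ is $\nu(X)=|X|-r(X)$. We use the same notation in other matroids and refer to [19] for the following facts.

Both $r$ and $\nu$ are nondecreasing, and $r$ is *submodular*: the value $r(X\cup U)-r(U)$ does not increase when $U$ is enlarged. This value is the rank of $X$ after *contracting* $U$. The bases of the *dual matroid* are the complements of the bases, and its rank function is $r^*(X)=|X|+r(E\setminus X)-r(E)$. Duals of graphic matroids are called *cographic*. Both classes are closed under deletion and contraction.

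The *girth* of a multigraph is the length of its shortest cycle. A loop is a cycle of length 1, and two parallel edges form a cycle of length 2.

We will need an exchange theorem of Greene and Magnanti.

**Proposition 1 ([10])** *Let $X$ and $Y$ be bases of a matroid. For every partition $A_1,\dots,A_p$ of $X$ there is a partition $B_1,\dots,B_p$ of $Y$ such that each $(X\setminus A_i)\cup B_i$ is a base.*

## 2 Minmax regret minimum spanning tree problem

Each edge $e$ has a cost interval $[\underline c_e,\overline c_e]$ of *width* $w_e=\overline c_e-\underline c_e$. We write $\underline c(X)$, $\overline c(X)$ and $w(X)$ for the corresponding sums over $X\subseteq E$. A *scenario* $S$ selects a cost from each interval. Let $F(T,S)$ be the cost of $T\in\mathcal T$ under $S$, and let $F^*(S)=\min_{T\in\mathcal T}F(T,S)$. The *maximal regret* of $T$ is

$$Z(T)=\max_S\{F(T,S)-F^*(S)\},$$

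and the problem is to find a tree attaining $OPT=\min_{T\in\mathcal T}Z(T)$. By [20],

$$Z(T)=F(T,S_T)-F^*(S_T),$$

where $S_T$ gives the upper costs to the edges of $T$ and the lower costs to all other edges.

Put $d(T,X)=|T\setminus X|$. A tree $T$ is a *$k$-local minimum* if $Z(X)\ge Z(T)$ for every $X\in\mathcal T$ with $1\le d(T,X)\le k$. It is *strict* if all these inequalities are strict. Let $\rho_k(n)$ be the smallest number such that

$$Z(T)\le\rho_k(n)\,OPT$$

for every instance with $n$ nodes and every $k$-local minimum $T$. Throughout, $n\ge5$ and $1\le k<n$. Our upper bounds allow multiedges in $G$, and all our examples are simple graphs.

## 3 Previous results on the problem

The problem is strongly NP-hard even if all intervals are $[0,1]$, in which case it is the *central spanning tree problem* [2,3]. Unless P = NP, this case has no polynomial time approximation scheme [17], and it cannot be approximated within 1.0025 [15]. On the positive side, every minimum spanning tree for the midpoints of the intervals has maximal regret at most $2\,OPT$ [14].

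Large instances have been treated by simulated annealing [18], by iterative improvement and tabu search [13] and, for central trees, by the heuristics of [4]. Local search also appears in the robust approximation algorithms of [9,16]. There it is applied to the underlying deterministic problem inside a separation oracle, rather than to the function $Z$.

The result closest to ours is Theorem 1 of Kasperski, Makuchowski and Zieliński [13]. For every $\varepsilon>0$ it provides an instance with $[0,1]$ intervals and a 1-local minimum $T$ with $Z(T)\ge(2-\varepsilon)OPT$. We know of no earlier larger lower bound, no upper bound for local minima under general intervals, and no analysis of larger exchanges.

For the $k$-Opt heuristic in the metric traveling salesman problem, Chandra, Karloff and Tovey [6] built bad local minima from graphs of large girth. Zhong [21] tied the ratio of that heuristic to the extremal girth function. We establish a connection of the same kind for the maximal regret.

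## 4 The quality of local minima

The answer is expressed through two functions. For $x\ge1$, let $\lambda(x)$ be the number $y\ge1$ with $y^y=x$. Let

$$\gamma_k(n)=\max_H\frac{|E(H)|}{|V(H)|-1},$$

where $H$ ranges over the connected multigraphs with at least two nodes, at most $n-1$ edges and girth greater than $k$. In particular, $\gamma_1(n)=n-1$. Our main goal is to prove that $\rho_k(n)=\Theta(\gamma_k(n)+\lambda(n/k))$, uniformly in $k$ and $n$.

### 4.1 The effect of a move

We use the standard description of the greedy algorithm by cost thresholds. For $t\in\mathbb R$ put

$$U_t=\{e:\overline c_e\le t\},\qquad L_t=\{e:\underline c_e\le t\},\qquad I_t=L_t\setminus U_t.$$

For $X\in\mathcal T$, the edges of cost at most $t$ under $S_X$ form the set $W_t(X)=U_t\cup(I_t\setminus X)$. For $X,Y\in\mathcal T$ define

$$\Delta(X,Y)=F(X,S_X)-F(Y,S_X)=\overline c(X\setminus Y)-\underline c(Y\setminus X),$$

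$$\delta_t(X,Y)=|Y\cap W_t(X)|-|X\cap W_t(X)|=|(Y\setminus X)\cap L_t|-|(X\setminus Y)\cap U_t|.$$

Since $|X|=|Y|$, we have $\Delta(X,Y)=\int\delta_t(X,Y)\,dt$. All integrals are over $\mathbb R$. A greedy tree for $S_X$ contains $r(W_t(X))$ edges of $W_t(X)$ for every $t$, and no tree contains more. Hence

$$Z(X)=\int z_t(X)\,dt,\qquad\text{where }z_t(X)=r(W_t(X))-|X\cap U_t|. \tag{1}$$

Moreover, $0\le z_t(X)\le n-1$ and $\delta_t(X,Y)\le z_t(X)$.

Let $r_t,\nu_t$ be the rank and nullity after contracting $U_t$. Let $r_t^*,\nu_t^*$ be the rank and nullity in the dual matroid after contracting $E\setminus L_t$. Thus, for $X\subseteq I_t$,

$$\nu_t(X)=|X|-r(X\cup U_t)+r(U_t),\qquad \nu_t^*(X)=r(L_t)-r(L_t\setminus X).$$

**Lemma 1** *Let $T,T'\in\mathcal T$, $A=T\setminus T'$ and $B=T'\setminus T$. Then*

$$z_t(T')-z_t(T)\le\delta_t(T',T)-\max\{\nu_t(A\cap I_t),\ \nu_t^*(B\cap I_t)\}.$$

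*Proof* Write $A'=A\cap I_t$, $B'=B\cap I_t$, $W=W_t(T)$ and $W'=W_t(T')=(W\setminus B')\cup A'$. The definitions give

$$z_t(T')-z_t(T)=\delta_t(T',T)-\bigl(|A'|+r(W)-r(W')\bigr).$$

As $U_t\subseteq W$, submodularity gives $r(W')\le r(W\cup A')\le r(W)+r_t(A')$. So the term in parentheses is at least $\nu_t(A')$.

Also $r(W')\le r(W\setminus B')+|A'|$, so this term is at least $r(W)-r(W\setminus B')$. Since $B'\subseteq W\subseteq L_t$, submodularity shows that the last difference is at least $\nu^*_t(B')$. ∎

In Sections 4.1–4.3, $T$ is a $k$-local minimum, $R$ is an optimal tree, $P=T\setminus R$ and $Q=R\setminus T$.

After we contract $T\cap R$ and delete the edges outside $T\cup R$, the sets $P$ and $Q$ are complementary bases. By Proposition 1, every partition $A_1,\dots,A_p$ of $P$ has a matching partition $B_1,\dots,B_p$ of $Q$ such that

$$T_i=(T\setminus A_i)\cup B_i\in\mathcal T,\qquad i=1,\dots,p. \tag{2}$$

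We may instead prescribe the partition of $Q$, by applying Proposition 1 to the dual of this minor and taking complements. In both cases

$$\sum_i\delta_t(T_i,T)=\delta_t(R,T)\le z_t(R). \tag{3}$$

Put $g(A)=\int\nu_t(A\cap I_t)\,dt$ and $g^*(B)=\int\nu^*_t(B\cap I_t)\,dt$.

**Lemma 2** *The following statements hold.*

(a) *If $A_1,\dots,A_p\subseteq P$ are disjoint and have at most $k$ edges each, then $\sum_i g(A_i)\le OPT$. The same is true for $g^*$ and subsets of $Q$.*

(b) *$\int r_t(P\cap I_t)\,dt\le OPT$ and $\int r^*_t(Q\cap I_t)\,dt\le OPT$.*

(c) *$Z(T)\le OPT+w(P)+w(Q)$.*

*Proof* (a) Complete the family to a partition of $P$ by adding singletons, and form the trees (2). Local minimality, Lemma 1 and (3) give

$$0\le\sum_i\bigl(Z(T_i)-Z(T)\bigr)\le\Delta(R,T)-\sum_i g(A_i).$$

The claim follows because $g\ge0$ and $\Delta(R,T)\le OPT$. The proof for $Q$ is the same. We have also obtained $\Delta(R,T)\ge0$.

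(b) We have $U_t\cup(P\cap I_t)\subseteq W_t(R)$ and $|R\cap U_t|\le r(U_t)$. Hence $r_t(P\cap I_t)\le z_t(R)$. Furthermore,

$$r_t^*(Q\cap I_t)\le r_t^*(R\cap I_t)=z_t(R)+|R\cap L_t|-r(L_t)\le z_t(R).$$

Now integrate and use (1).

(c) We have $Z(T)=\Delta(T,R)+F(R,S_T)-F^*(S_T)\le\Delta(T,R)+OPT$. Finally, $\Delta(T,R)=w(P)+w(Q)-\Delta(R,T)\le w(P)+w(Q)$. ∎

### 4.2 The 1-exchange neighborhood

Let $k=1$. Form the trees (2) from the partition of $P$ into singletons, and put $s_t=\sum_i(z_t(T_i)-z_t(T))$. Local minimality gives $\int s_t\,dt\ge0$. We claim that, for all $t$,

$$z_t(T)+s_t\le(n-1)\,z_t(R). \tag{4}$$

Suppose first that $z_t(R)\ge1$. If $z_t(T)=n-1$, then every term of $s_t$ is nonpositive, and (4) holds. Otherwise, Lemma 1 and (3) give

$$z_t(T)+s_t\le n-2+z_t(R)\le(n-1)z_t(R).$$

Suppose now that $z_t(R)=0$. Then $R\cap U_t$ spans $U_t\cup(I_t\setminus R)$. For each $X\in\mathcal T$, the forest $(R\cap U_t)\cup((R\cap I_t)\setminus X)$ is therefore a maximal forest in $W_t(X)$, and

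$$z_t(X)=|R\cap U_t|+|(R\cap I_t)\setminus X|-|X\cap U_t|.$$

This is an affine function of the incidence vector $\chi_X$. Since $\sum_i(\chi_{T_i}-\chi_T)=\chi_R-\chi_T$, we get $s_t=z_t(R)-z_t(T)$, and (4) holds again.

Integrating (4) yields $Z(T)\le(n-1)OPT$.

For a matching example, fix $\eta\in(0,1)$. Let $G$ consist of a Hamiltonian cycle with intervals $[0,1]$ and an edge-disjoint spanning tree $T$ with intervals $[1-\eta,1-\eta]$. Such a simple graph exists because the complement of the $n$-cycle is connected for $n\ge5$.

If a tree $X$ uses at most one edge of the cycle, then $F^*(S_X)=0$. Hence $Z(T)=(n-1)(1-\eta)$, and every single exchange increases the maximal regret by $\eta$. If $X$ is a Hamiltonian path in the cycle, then only one edge costs less than $1-\eta$ under $S_X$. Hence $OPT\le1+(n-2)\eta$. Letting $\eta\to0$, we arrive at the first result.

**Theorem 1** *For every $n\ge5$, $\rho_1(n)=n-1$.*

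### 4.3 An upper bound for the $k$-exchange neighborhood

By Lemma 2(c), it suffices to bound $w(P)$ and $w(Q)$. If $w(P)$ is large, then by Lemma 2(b) the sets $P\cap I_t$ are, on average, much larger than their ranks. We will show that $P$ then contains many small sets of large nullity, contrary to Lemma 2(a).

Fix $k$ and $n$. Call a matroid *$(\alpha,\beta)$-bounded* if every set $X$ with $\alpha\,r(X)<|X|\le n-1$ contains a nonempty set $A$ with $|A|\le k$ and $\nu(A)\ge|A|/\beta$.

Part (c) of the next lemma is a ball-growing argument of the type used for the Moore bound. The related problem of finding small subgraphs of a fixed average degree is studied in [12].

**Lemma 3** *Let $\ell=\lceil\lambda(n/k)\rceil+1$.*

(a) *Graphic matroids are $(\gamma_k(n),k)$-bounded.*

(b) *If $k\ge2$, cographic matroids are $(3,2)$-bounded.*

(c) *If $k\ge4\ell+2$, graphic matroids are $(2\ell+2,\,8\ell+4)$-bounded.*

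*Proof* (a) A cycle of length at most $k$ can serve as $A$. If $X$ has no such cycle, glue its components at a common node. The resulting connected multigraph has $r(X)+1$ nodes and girth greater than $k$, so $|X|\le\gamma_k(n)r(X)$.

(b) The restriction to $X$ is the dual of the graphic matroid of a connected multigraph with, say, $v$ nodes. Its rank is $|X|-v+1$. A circuit of size at most 2 can serve as $A$. If there is none, then either $v=1$ or every degree is at least 3. In the latter case $v\le2|X|/3$. In both cases the rank is at least $|X|/3$.

(c) We may assume that $X$ has no loop and is minimal subject to $|X|>(2\ell+2)r(X)$. The multigraph formed by $X$ is then connected. All its degrees exceed $2\ell+2$, because deleting the edges at a node lowers the rank by at least one. Let $v\le n$ be its number of nodes, and put

$$a=\lfloor k/2\rfloor,\qquad j=\lfloor k/(4\ell+2)\rfloor.$$

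Then $k/(8\ell+4)\le j\le a$. If $v\le a$, any $2v$ edges of $X$ can serve as $A$, since their nullity exceeds $v$.

Otherwise choose a subtree $A_0$ with $a$ edges and node set $V_0$. Let $V_i$ be the set of nodes within distance $i$ of $V_0$. Extend $A_0$ by breadth-first search to a tree spanning $V_\ell$.

Suppose that $V_\ell$ induces at least $j$ edges outside this tree. Let $A$ consist of $A_0$, of $j$ such edges, and of the tree paths from their ends to $V_0$. Then $|A|\le a+j(2\ell+1)\le k$ and $\nu(A)=j\ge|A|/(8\ell+4)$, as required.

In the remaining case, for each $i<\ell$, the set $V_{i+1}$ induces fewer than $|V_{i+1}|+j\le|V_{i+1}|+|V_i|$ edges. These include all edges incident to $V_i$, of which there are at least $(\ell+1)|V_i|$. Thus $|V_{i+1}|>\ell|V_i|$. Since $|V_0|>k/2$ and $\ell^\ell\ge2n/k$, we obtain $|V_\ell|>n$, a contradiction. ∎

The widths may have very different orders of magnitude, and treating each order separately would lose a logarithmic factor. To avoid this, we group the widths into well separated classes. The grouping uses the shifting idea of [11] and resembles the grouping of weights in light spanner constructions such as [7]. The ranks of the classes can then be added, because a narrow edge is contracted long before the interval of a wide edge ends.

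In the next lemma, $U_t$, $I_t$, $r_t$, $\nu_t$ and $g$ are defined as above, for an arbitrary matroid with real intervals on its elements.

**Lemma 4** *Suppose that all contractions of the matroid are $(\alpha,\beta)$-bounded. Let $P$ be a set of at most $n-1$ elements, and let $C$ be a number such that*

(i) *$\sum_i g(A_i)\le C$ for every family of disjoint sets $A_i\subseteq P$ of size at most $k$;*

(ii) *$\int r_t(P\cap I_t)\,dt\le C$.*

*Then, for every integer $q\ge4$,*

$$w(P)\le\frac q{q-3}\,(\alpha+q^q\beta)\,C.$$

*Proof* Elements of zero width may be ignored. For some $s\in\{0,\dots,q-1\}$, the elements of $P$ with $\lfloor\log_q w_e\rfloor\equiv s\pmod q$ have total width at most $w(P)/q$. Discard them. With $\tau_j=q^{s+jq}$, the other elements fall into the classes

$$P_j=\{e\in P:\ q\tau_j\le w_e<\tau_{j+1}\},\qquad j\in\mathbb Z.$$

Define the *core* of $e\in P_j$ as $[\underline c_e+\tau_j,\ \overline c_e-\tau_j)$. Its length is at least $(1-2/q)w_e$.

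Repeat the following step as long as possible. Find $j$, $t$ and a nonempty set $A$ of at most $k$ remaining elements of $P_j$ such that all their cores contain $t$ and $\nu_t(A)\ge|A|/\beta$. Then remove $A$.

For such a set and all $t'\in[t,t+\tau_j]$, we have $A\subseteq I_{t'}$. By submodularity, also $\nu_{t'}(A)\ge\nu_t(A)$. Therefore

$$g(A)\ge\tau_j|A|/\beta\ge w(A)/(q^q\beta).$$

By (i), the sets removed in these steps have total width at most $q^q\beta C$.

Let $P'$ be the set of surviving elements. Let $X_j(t)$ consist of the elements of $P'\cap P_j$ whose cores contain $t+\tau_j$. No further step is possible, so boundedness gives

$$|X_j(t)|\le\alpha\,r_{t+\tau_j}(X_j(t)). \tag{5}$$

By the definition of a core, $X_j(t)\subseteq I_t$. If $i<j$ and $e\in X_i(t)$, then $\overline c_e=\underline c_e+w_e<t+\tau_j$. Hence

$$Y_j:=U_t\cup\bigcup_{i<j}X_i(t)\subseteq U_{t+\tau_j}.$$

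Submodularity gives $r_{t+\tau_j}(X_j(t))\le r(Y_{j+1})-r(Y_j)$. Only finitely many classes are nonempty, so summing (5) and telescoping yields

$$\sum_j|X_j(t)|\le\alpha\,r_t(P\cap I_t).$$

The integral of the left side is the total length of the cores of $P'$. By (ii), $(1-2/q)w(P')\le\alpha C$. Altogether,

$$(1-1/q)\,w(P)\le q^q\beta C+\frac{\alpha C}{1-2/q}.$$

The lemma follows from $(1-1/q)(1-2/q)\ge1-3/q$. ∎

Let $k\ge2$, and suppose that graphic matroids are $(\alpha,\beta)$-bounded. By Lemma 2(a) and (b), Lemma 4 applies to $P=T\setminus R$ with $C=OPT$.

It also applies to $Q$ in the dual matroid, with the reflected intervals $[-\overline c_e,-\underline c_e]$ and the parameters $(3,2)$ of Lemma 3(b). Indeed, for all but finitely many $t$, the sets $U_{-t}$ and $I_{-t}$ of the reflected instance are $E\setminus L_t$ and $I_t$. So its rank functions are the $r_t^*$, and its function $g$ is $g^*$.

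Lemma 2(c) now gives, for every integer $q\ge4$,

$$\rho_k(n)\le1+\frac q{q-3}\bigl(\alpha+3+q^q(\beta+2)\bigr). \tag{6}$$

### 4.4 Bad local minima for the $k$-exchange neighborhood

Call a multigraph *$(k,h)$-light* if $\nu(A)\le|A|/h$ for every set $A$ of at most $k$ edges. Dense light graphs can be obtained by the deletion method of Erdős [8].

**Lemma 5** *Let $D,h\ge2$, $k\ge1$ and $v\ge k(60D)^h$ be integers. There is a simple connected $(k,h)$-light graph with $v$ nodes and $Dv$ edges.*

*Proof* Join each pair of nodes independently with probability $8D/v$. Call a connected set of $j\le k$ edges *bad* if its nullity exceeds $j/h$. If such a set has $s$ nodes, then $s\le j$ and $j-s>j/h-1$. The expected number of bad sets with given $s$ and $j$ is at most

$$\Bigl(\frac{\mathrm ev}s\Bigr)^s\Bigl(\frac{\mathrm es^2}{2j}\cdot\frac{8D}v\Bigr)^j\le(4\mathrm e^2D)^j\Bigl(\frac sv\Bigr)^{j-s}\le v\Bigl(30D\,(k/v)^{1/h}\Bigr)^j\le v\,2^{-j}.$$

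So the expected number of all bad sets is at most $v\sum_{j\ge1}j2^{-j}=2v$.

Delete one edge from each bad set. For some outcome, at least $4D(v-1)-2v\ge Dv$ edges remain. The resulting graph is $(k,h)$-light, because nullity is additive over components. Connect it by adding bridges, and then delete edges on cycles until exactly $Dv$ edges are left. Both operations preserve lightness. ∎

We now turn a connected loopless multigraph $H$, with $v\ge2$ nodes and $m\le n-1$ edges, into an instance. Fix $\eta\in(0,1)$ and a spanning tree $T_0$ of $H$. For each edge $e=\{x,y\}$ outside $T_0$, create a node $y_e$ and replace $e$ with $\{x,y_e\}$. This produces a tree $T$ on $m+1$ nodes, whose edges we identify with those of $H$.

Let $K$ be the set of all edges $\{y,y_e\}$, so that $|K|=m-v+1$. The graph $G$ with edge set $T\cup K$ is simple, and contracting $K$ gives back $H$. Assign the interval $[0,1]$ to the edges of $T$ and $[\eta,\eta]$ to the edges of $K$. The number of nodes can be raised to $n$ by attaching pendant edges. These belong to every spanning tree and affect no regret.

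Let $X\in\mathcal T$ and $A=T\setminus X$, so that $|X\cap K|=|A|$. Then

- $z_t(X)=|A|$ for $t\in[0,\eta)$;
- $z_t(X)=|K|+r_H(A)-|A|$ for $t\in[\eta,1)$;
- $z_t(X)=0$ for all other $t$.

By (1),

$$Z(X)=\eta|A|+(1-\eta)\bigl(|K|-\nu_H(A)\bigr). \tag{7}$$

Taking $X=T$ and $X=T_0\cup K$, we get

$$Z(T)=(1-\eta)|K|,\qquad OPT\le\eta|K|+(1-\eta)(v-1). \tag{8}$$

By (7), $T$ is a strict $k$-local minimum whenever $\nu_H(A)\le\eta|A|$ for all $A$ with $|A|\le k$. We make two choices of $H$.

First, let $H$ attain $\gamma_k(n)$. Sets of at most $k$ edges have nullity zero, so every $\eta$ is allowed. Letting $\eta\to0$ in (8) gives

$$\rho_k(n)\ge\gamma_k(n)-1. \tag{9}$$

Second, suppose that $\lambda=\lambda(n/k)\ge180$, and let $h=\lfloor\lambda/3\rfloor\ge60$. Then

$$h(60h)^h\le h^{2h+1}<\lambda^\lambda=n/k.$$

Lemma 5 with $D=h$ and $v=k(60h)^h$ provides a $(k,h)$-light graph $H$ with $hv<n$ edges. Take $\eta=1/h$. As $|K|>(h-1)v$, (8) gives $OPT\le2Z(T)/(h-1)$. Hence

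$$\rho_k(n)\ge\frac{\lfloor\lambda/3\rfloor-1}2. \tag{10}$$

These bounds combine into the main result.

**Theorem 2** *There are absolute constants $c_1,c_2>0$ such that, for all $n\ge5$ and $1\le k<n$,*

$$c_1\bigl(\gamma_k(n)+\lambda(n/k)\bigr)\le\rho_k(n)\le c_2\bigl(\gamma_k(n)+\lambda(n/k)\bigr).$$

*Moreover, for every fixed $k$, $\rho_k(n)=(1+o(1))\gamma_k(n)$ as $n\to\infty$.*

*Proof* Theorem 1 covers $k=1$, so let $k\ge2$. The lower bound follows from (9), (10) and the trivial inequality $\rho_k(n)\ge1$.

For the upper bound, use (6) with $q=4$. Take $(\alpha,\beta)$ from Lemma 3(a) if $k<4\ell+2$, and from Lemma 3(c) otherwise. In both cases $\alpha+\beta=O(\gamma_k(n)+\lambda(n/k))$.

Now fix $k$. Lemma 5 with $h=k+1$ gives graphs of girth greater than $k$ and arbitrarily large density, so $\gamma_k(n)\to\infty$. By (6) and Lemma 3(a),

$$\limsup_{n\to\infty}\frac{\rho_k(n)}{\gamma_k(n)}\le\frac q{q-3}$$

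for every $q\ge4$. Together with (9), this proves the last claim. ∎

Known extremal results make the theorem explicit. Complete graphs give $\gamma_2(n)\sim\sqrt{n/2}$. Complete bipartite graphs and Mantel's theorem give $\gamma_3(n)\sim\sqrt n/2$.

A graph with $v$ nodes and girth greater than $2j$ has $O(v^{1+1/j})$ edges [1]. For $j=2,3,5$ this order is attained with girth $2j+2$, by the incidence graphs of projective planes and by the graphs of [5].

Finally, if $k\ge\ln n$ and $n$ is large, then $k\ge4\ell+2$, and Lemma 3(c) gives $\gamma_k(n)\le2\ell+2$. Table 1 collects the consequences. In particular, $\rho_k(n)$ stays bounded as $n\to\infty$ if and only if $k=\Omega(n)$.

**Table 1** The worst case ratio of a $k$-local minimum for arbitrary intervals.

| $k$ | $\rho_k(n)$ |
|---|---|
| $1$ | $n-1$ |
| $2$ | $(1+o(1))\sqrt{n/2}$ |
| $3$ | $(1+o(1))\sqrt n/2$ |
| $4,5$ | $\Theta(n^{1/3})$ |
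| $6,7$ | $\Theta(n^{1/4})$ |
| $10,11$ | $\Theta(n^{1/6})$ |
| $k\ge\ln n$ and $k=o(n)$ | $\Theta\bigl(\log(n/k)/\log\log(n/k)\bigr)$ |

### 4.5 The case of $[0,1]$ intervals

Suppose that all intervals are $[0,1]$. Then (1) reads $Z(X)=r(E\setminus X)$. Every spanning tree is minimum for the midpoints, so by [14] no ratio can exceed 2. We show that ratios close to 2 survive exchanges of linear size.

Fix an integer $b\ge3$ and put

$$D=2b^2+2,\qquad h=2b,\qquad v=\Bigl\lfloor\frac{n-1}D\Bigr\rfloor,\qquad k=\Bigl\lfloor\frac v{(60D)^h}\Bigr\rfloor.$$

For large $n$, we have $k\ge c'n$, where $c'>0$ depends only on $b$. Let $H$ be given by Lemma 5, and let $T_0$ be a spanning tree of $H$.

Choose a maximal family of edge-disjoint two-edge paths $x_iy_iz_i$, $i=1,\dots,p$, in $E(H)\setminus T_0$. The unused edges outside $T_0$ form a matching. Hence $2p\ge(D-2)v$, that is, $p\ge b^2v$.

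Build a tree $T$ from $T_0$ as follows. For each $i$, add a *middle node* $y_i'$, an *end node* $z_i'$, and the edges $\{x_i,y_i'\}$ and $\{y_i',z_i'\}$. We regard the new nodes as copies of $y_i$ and $z_i$. Identifying every copy with its original maps the edges of $T$ injectively to the edges of $H$.

For each node of $H$, divide its middle copies into groups of size $b$, leaving fewer than $b$ of them ungrouped. Do the same, separately, with its end copies. Put a cycle on each group, and let $K$ be the set of all cycle edges. The graph $G$ with edge set $T\cup K$ is simple and has $v+2p\le Dv+1\le n$ nodes. As before, pendant edges bring the number of nodes to $n$ and may be ignored.

At most $2bv\le2p/b$ copies are ungrouped, so

$$Z(T)=r(K)\ge2p(1-1/b)^2.$$

Take all edges $\{y_i',z_i'\}$, together with all but one edge of each cycle on end nodes. This is a forest, since the middle nodes are leaves in it. Extend it to a spanning tree $X_0$. Apart from at most $p/b$ omitted cycle edges, the edges outside $X_0$ lie among the $v+p$ original and middle nodes. Thus

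$$OPT\le r(E\setminus X_0)\le v+p+p/b\le p(1+2/b).$$

For sufficiently large $b$, it follows that $Z(T)\ge(2-\varepsilon)OPT$.

It remains to examine a tree $X=(T\setminus A)\cup B$ with $A\subseteq T$, $B\subseteq K$ and $|A|=|B|\le k$. By submodularity,

$$Z(X)=r((K\setminus B)\cup A)\ge r(K\setminus B)+\bigl(r(K\cup A)-r(K)\bigr).$$

Deleting $i\ge1$ edges from a cycle of length $b$ lowers its rank by $i-1\le(1-1/b)i$. Therefore

$$r(K\setminus B)\ge r(K)-(1-1/b)|B|.$$

Contracting $K$ identifies only copies of the same node of $H$, and further identifications cannot increase the rank. Since $H$ is $(k,2b)$-light,

$$r(K\cup A)-r(K)\ge r_H(A)\ge\Bigl(1-\frac1{2b}\Bigr)|A|.$$

Consequently $Z(X)\ge Z(T)+|A|/(2b)$. Taking $c=\min\{c',1/(2b)\}$, we obtain the following theorem.

**Theorem 3** *For every $\varepsilon>0$ there is $c>0$ with the following property. For all sufficiently large $n$ there are a simple graph with $n$ nodes and all intervals $[0,1]$, and a spanning tree $T$ of this graph, such that $Z(T)\ge(2-\varepsilon)OPT$, $Z(T)>0$, and*

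$$Z(X)\ge Z(T)+c\,d(T,X)\qquad\text{for all }X\in\mathcal T\text{ with }d(T,X)\le cn.$$

Both the constant 2 and the linear order of the radius are best possible.

## 5 Conclusions

We have determined the worst case quality of $k$-local minima under arbitrary intervals: exactly for $k=1$, asymptotically in terms of $\gamma_k(n)$ for fixed $k$, and up to absolute constants for all $k$. For $[0,1]$ intervals, the bound of [13] holds for strict local minima in neighborhoods of linear radius.

The results show that the factor 2 guarantee of iterative improvement noted in [13] depends on starting from a 2-approximate tree. From an arbitrary start, the method may stop at a ratio arbitrarily close to $n-1$, and exchanges of $o(n)$ edges do not restore a constant guarantee.

Planar graphs behave differently. Their graphic matroids are also cographic, so the proof of (6) with $(\alpha,\beta)=(3,2)$ gives a constant ratio already for $k=2$. For $k=1$, taking $H$ to be $n-1$ parallel edges in Section 4.4 gives planar instances with ratio tending to $n-2$. Finding the best constant for planar graphs, and the leading constant in the last row of Table 1, are questions for further research.
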